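# The round complexity of spectral-entrywise methods for projecting onto the doubly nonnegative cone

Claude

*Autonomous unpublished manuscript*

**Abstract** The projection algorithm of Chang, Bai, Liu and Deng treats the doubly nonnegative cone through one projection onto the positive semidefinite cone and one onto the nonnegative cone per iteration. We ask whether any other way of combining such operations is substantially faster. We study the nearest doubly nonnegative matrix problem of order $n$, and allow all methods that start from the data, the identity and the all-ones matrix. In each round, a method may use arbitrarily many matrix products and spectral functions, followed by arbitrarily many entrywise functions, with arbitrary scalar coefficients. For $n\ge 12^4$ and $1\le k\le n^{1/4}$, we prove that the best worst-case error after $k$ rounds, relative to the distance from the data to the cone, is of order $\min\{1,n^{1/8}/k\}$. The projection algorithm with penalty parameters $3/(k+3)$ attains the rate $n^{1/8}/k$. We also show that, in this model, the worst-case number of rounds needed for the exact projection is of order $n$.

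**Keywords** Doubly nonnegative cone · Projection · Alternating direction method of multipliers · Lower complexity bound · Matrix algebra

**Mathematics Subject Classification** 90C22 · 90C25 · 90C60 · 65K05

## 1 Introduction

Given a matrix $G$ in the space $\mathcal S^n$ of real symmetric matrices of order $n$, we study the problem

$$\min\ \tfrac12\|X-G\|^2\qquad s.t.\quad X\in\mathcal S^n_+,\quad X\in\mathcal N^n. \tag{1}$$

Here $\|\cdot\|$ is the Frobenius norm, $\mathcal S^n_+$ is the positive semidefinite cone, and $\mathcal N^n$ is the cone of entrywise nonnegative symmetric matrices. The solution $X^*$ is the projection of $G$ onto the doubly nonnegative cone $\mathcal D^n=\mathcal S^n_+\cap\mathcal N^n$. This is the basic convex quadratic semidefinite program with nonnegative constraints: its quadratic operator is the identity and it has no equality constraints.

Since the dual cone of $\mathcal D^n$ is $\mathcal S^n_++\mathcal N^n$, the dual of (1) is

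$$\min\ \tfrac12\|G+Z+S\|^2\qquad s.t.\quad Z\in\mathcal S^n_+,\quad S\in\mathcal N^n, \tag{2}$$

and there are multipliers satisfying the Karush–Kuhn–Tucker (KKT) conditions

$$X^*-G=Z^*+S^*,\quad Z^*\in\mathcal S^n_+,\quad S^*\in\mathcal N^n,\quad \langle X^*,Z^*\rangle=\langle X^*,S^*\rangle=0. \tag{3}$$

Projecting onto $\mathcal S^n_+$ truncates eigenvalues, and projecting onto $\mathcal N^n$ truncates entries. Chang, Bai, Liu and Deng [1] rewrote the KKT conditions as a fixed-point equation in these two projections, and solved it by a form of the Davis–Yin splitting [2]. The same operations underlie multi-block alternating direction methods of multipliers (ADMM) [3], accelerated block coordinate descent [4] and inertial splitting [5]. Together with their generalized Jacobians, they also underlie Newton-type augmented Lagrangian methods [6]. This suggests a question about all such methods at once:

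*How many alternations between spectral and entrywise operations are needed to solve (1), and can any arrangement of them beat the projection algorithm of [1]?*

The standard lower bounds for first-order and proximal methods [7,8,9] do not answer it. They choose the functions or linear operators adversarially. In (1) both cones are fixed, the Hessian is the identity, and only $G$ can be chosen. Moreover, a method can apply the projections far from the solution and exploit their nonlinearity. A slow example for one algorithm, or a Krylov argument for a linearization, therefore does not suffice. We know of no earlier lower bound for (1) that covers all ways of combining the two projections.

Two lines of work supply ingredients. Goldberg and Shaked-Monderer [10] used generalized quadrangles to show that a positive semidefinite matrix and a nonnegative matrix can be almost opposite. Zhang [11, Corollary 1.17], following Räty, Sudakov and Tomon [12], bounded this effect for graphs; the exponent $1/8$ originates there. Separately, alternately closing a space under matrix and entrywise products is the walk refinement of Lichter, Ponomarenko and Schweitzer [13]. They proved that it stabilizes in $\Theta(n)$ steps in the worst case, using the parity gadgets of Cai, Fürer and Immerman [14] and Fürer [15]. That result concerns when the spaces stop growing. It does not estimate their distance from the solution of an optimization problem.

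Let $\mathcal E(n,k)$ be the smallest worst-case value of $\|X-X^*\|/\|G-X^*\|$ achievable in $k$ rounds (Definition 1). Our contributions are the following.

- (1). For $n\ge12^4$ and $1\le k\le n^{1/4}$, we prove
$$\mathcal E(n,k)\ \ge\ \frac1{4+630\,k\,n^{-1/8}}.$$
This is the main result. It holds even if the scalar coefficients of the method are chosen with knowledge of $X^*$.
- (2). The algorithm of [1], with unit step size and decreasing penalty parameters, has relative error at most $9n^{1/8}/(k+2)$ for all $n$ and $k\ge1$. This follows by combining ideas from [1,2,11]. Its iteration count is therefore optimal in our model, up to an absolute constant, for $n\ge12^4$ and relative accuracies $10^{-3}n^{-1/8}\le\varepsilon\le1/5$.
- (3). For $n\ge12^4$, the error $\mathcal E(n,k)$ is at least $1/(4+182k)$ throughout $1\le k\le n/1728$, and it vanishes for $k\ge2n$.

Section 2 defines the model and bounds the multipliers. Section 3 analyses the projection method. The hard instances are built in Section 4, and the complexity bounds are derived in Section 5. Section 6 concludes.

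## 2 Preliminaries

We write $I$ for the identity matrix, $J$ for the all-ones matrix, $\mathbf 1$ for the all-ones vector and $\circ$ for the entrywise product. The entrywise positive part of $A$ is $A_+$, and $\Pi_{\mathcal C}$ is the metric projection onto $\mathcal C$. The signs $\ge$ and $\succeq$ denote the entrywise and semidefinite orders.

For a subspace $\mathcal V\subset\mathbb R^{n\times n}$, let $\operatorname{alg}\mathcal V$ be the smallest subspace containing $\mathcal V$ and closed under matrix products. Define $\operatorname{had}\mathcal V$ in the same way for entrywise products.

**Definition 1** *For $G\in\mathcal S^n$, set*
$$\mathcal V_0(G)=\operatorname{span}\{G,I,J\},\qquad \mathcal V_{k+1}(G)=\operatorname{had}\big(\operatorname{alg}\mathcal V_k(G)\big).$$
*A spectral-entrywise method with $k$ rounds is any rule that returns an element of $\mathcal V_k(G)$. For $n\ge2$, the best worst-case relative error of such methods is*
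$$\mathcal E(n,k)=\sup_{G\in\mathcal S^n\setminus\mathcal D^n}\frac{\operatorname{dist}(X^*,\mathcal V_k(G))}{\|G-X^*\|}.$$

**Remark 1** By polynomial interpolation, $\operatorname{alg}\mathcal V_k$ contains every spectral function of every symmetric matrix in $\mathcal V_k$. This includes $\Pi_{\mathcal S^n_+}$, inverses, exponentials and eigenprojections. Likewise, $\mathcal V_{k+1}$ contains every function applied entry by entry to any tuple of matrices in $\operatorname{alg}\mathcal V_k$.

Thus the model covers the projection algorithm, the multi-block ADMM variants and Dykstra's method for (1), when they are started in $\mathcal V_0$. Any adaptive scalar parameters, momentum, restarts or Anderson extrapolation are allowed. Semismooth Newton-CG methods with the usual Jacobians are covered if each CG step is charged a bounded number of rounds.

The model does not cover operations that single out rows by their indices, such as Cholesky factorization. Nor does it cover random auxiliary matrices or the direct solution of general linear systems on $\mathcal S^n$. It plays the role of the linear span assumption in [7].

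The next lemma is the third-moment argument of [11,12], applied to weighted matrices.

**Lemma 1** *If $Z\in\mathcal S^n_+$ and $S\in\mathcal N^n$, then $\|Z\|^2+\|S\|^2\le8n^{1/4}\|Z+S\|^2$.*

Proof. Put $d=\|Z+S\|$, and let $\mu_i$ be the eigenvalues of $S$. Then $\sum_{\mu_i>0}\mu_i^2=\operatorname{dist}(S,-\mathcal S^n_+)^2\le d^2$. Since $\operatorname{tr}S\ge0$ and $\operatorname{tr}S^3\ge0$,
$$\Big(\sum_{\mu_i<0}\mu_i^2\Big)^2\le\sum_{\mu_i<0}|\mu_i|\sum_{\mu_i<0}|\mu_i|^3\le\sum_{\mu_i>0}\mu_i\sum_{\mu_i>0}\mu_i^3\le\sqrt n\,d^4 .$$
Hence $\|S\|\le\sqrt2\,n^{1/8}d$ and $\|Z\|\le\|S\|+d\le(1+\sqrt2)n^{1/8}d$. Finally, $2+(1+\sqrt2)^2<8$. □

## 3 Projection Method with Decreasing Penalty

We specialize [1, Algorithm 1] to (1), take the step size $\rho=1$, and eliminate the variable $S$. Only the initial point and the penalty parameters are changed.

**Algorithm 1 (Projection method for (1))**

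Step 0. Set $X_1^0=X_2^0=G$, $Z^0=U^0=0$ and $k=0$.

Step 1. With $\sigma_k=3/(k+3)$, compute
$$A^k=\frac{(1-\sigma_k)X_1^k+X_2^k+\sigma_kG}{2\sigma_k},\qquad V_Z^k=\frac{Z^k-U^k}2-A^k,\qquad V_U^k=\frac{U^k-Z^k}2-A^k .$$

Step 2. Project:
$$Z^{k+1}=\Pi_{\mathcal S^n_+}(V_Z^k),\qquad X_1^{k+1}=\sigma_k(Z^{k+1}-V_Z^k),$$
$$U^{k+1}=\Pi_{\mathcal N^n}(V_U^k),\qquad X_2^{k+1}=\sigma_k(U^{k+1}-V_U^k).$$
Increase $k$ by one and return to Step 1.

**Remark 2** All matrices with superscript $k$ belong to $\mathcal V_k(G)$. Steps of order $1/k$ are the acceleration device of [2] for strongly monotone problems. Here the objective acts on only one of the two copies of $X$, so we give a direct proof, modelled on [1, Lemma 7].

**Theorem 1** *For every $G\in\mathcal S^n$ and $k\ge1$, Algorithm 1 satisfies*
$$\|X_1^k-X^*\|\le\frac{9n^{1/8}}{k+2}\,\|G-X^*\|.$$

Proof. Put $t_k=1/\sigma_k$ and
$$a_k=\|X_1^k-X^*\|^2+\|X_2^k-X^*\|^2,\qquad b_k=\|Z^k-Z^*\|^2+\|U^k-S^*\|^2 .$$
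By (3), Step 1 maps $(X^*,X^*,Z^*,S^*)$ to $V_Z^*=Z^*-t_kX^*$ and $V_U^*=S^*-t_kX^*$. Step 2 then returns the same point.

For a closed convex set $\mathcal C$, the map $V\mapsto(\Pi_{\mathcal C}V,\Pi_{\mathcal C}V-V)$ is nonexpansive. The parallelogram law and the Cauchy–Schwarz inequality give
$$\begin{aligned}t_k^2a_{k+1}+b_{k+1}&\le\|V_Z^k-V_Z^*\|^2+\|V_U^k-V_U^*\|^2\\&=\tfrac12\|(t_k-1)(X_1^k-X^*)+t_k(X_2^k-X^*)\|^2+\tfrac12\|(Z^k-Z^*)-(U^k-S^*)\|^2\\&\le(t_k^2-t_k+\tfrac12)a_k+b_k .\end{aligned}$$
For $k\ge1$ we have $t_k\ge4/3$, so $t_k^2-t_k+\frac12\le(t_k-\frac13)^2=t_{k-1}^2$. Since $t_0=1$, induction and Lemma 1 yield
$$t_{k-1}^2a_k\le\tfrac12a_0+b_0\le(1+8n^{1/4})\|G-X^*\|^2 .$$
The result follows from $t_{k-1}=(k+2)/3$. □

## 4 Construction of Hard Instances

We first prescribe the multipliers $Z,S$ and the correction $H=Z+S$, and only then produce $G$. The aim is for $G$ to lie in a small algebra, while a substantial part of $H$ remains out of reach for $k$ rounds.

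### 4.1 From Multipliers to Data

The first lemma shows that $G$ only needs to encode one compression of $H$ and some of its entries.

**Lemma 2** *Let $P\in\mathcal S^r$ be an orthogonal projector with $P\mathbf 1=0$, and let $E\in\mathcal S^r$ be a $0/1$ matrix with zero diagonal. Suppose that*
$$H=Z+S,\qquad Z=PZP\succeq0,\qquad S=E\circ S\ge0. \tag{4}$$
*Let $\mathcal B$ be a matrix algebra containing $I,J,P,E,PHP$ and $E\circ H$. Then, for every $\eta>0$, there is $G\in\mathcal S^{2r}$ whose four $r\times r$ blocks lie in $\mathcal B$ and which satisfies*
$$\|\Pi_{\mathcal D^{2r}}(G)-G-(H\oplus0)\|\le\eta .$$

Proof. Fix $\delta>0$ and put
$$F=-PHP+\delta I+c_1(I-P)+c_3J,\qquad B=-E\circ H+c_2(J-E)+c_4I .$$
We choose the positive constants in the following order.

- Take $c_1$ so large that $H-PHP+\delta I+c_1(I-P)\succeq0$. This is possible because $P(H-PHP)P=0$. Then $F+H\succeq0$.
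- Take $c_2\ge\max_{i,j}|H_{ij}|$. Then $B+H\ge0$.
- Take $c_3$ so large that $R=B-F$ has nonpositive off-diagonal entries.
- Take $c_4$ so large that $R\succ0$.

The matrix $R$ is a Stieltjes matrix, so $R^{-1}\ge0$. Also $R^{-1}\in\mathcal B$, since it is a polynomial in $R$. For $s>0$ define
$$G=\begin{pmatrix}B&sI\\ sI&s^2R^{-1}\end{pmatrix},\qquad \bar X=G+(H\oplus0).$$
The matrix $\bar X$ is nonnegative, and the Schur complement of its lower block is $B+H-R=F+H\succeq0$. Thus $\bar X\in\mathcal D^{2r}$.

Next let
$$\Theta=\begin{pmatrix}I\\-R/s\end{pmatrix},\qquad K=\Theta Z\Theta^T+(S\oplus0)\in\mathcal S_+^{2r}+\mathcal N^{2r}.$$
Since $\Theta^T\bar X\Theta=F+H$, the relations (4), $P\mathbf 1=0$ and $\operatorname{diag}E=0$ give
$$\langle K,\bar X\rangle=\langle Z,F+H\rangle+\langle S,B+H\rangle=\delta\operatorname{tr}Z .$$
For $X^*=\Pi_{\mathcal D^{2r}}(G)$ we have $\langle X^*-G,\bar X-X^*\rangle\ge0$ and $\langle K,X^*\rangle\ge0$. Therefore
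$$\|\bar X-X^*\|^2\le\langle H\oplus0,\bar X-X^*\rangle\le\delta\operatorname{tr}Z+\|K-(H\oplus0)\|\,\|\bar X-X^*\| .$$
For fixed $\delta$, we have $K\to H\oplus0$ as $s\to\infty$. It suffices to take $\delta$ small and then $s$ large. □

### 4.2 A Slowly Growing Chain of Algebras

We use a variant of the parity gadgets of [14,15], in which all gadgets share one hub. Fix an integer $L\ge1$. Suppose that an index set is partitioned into *fibers*, each identified with a group of one of the following types:

- a *hub* fiber $\{\pm1\}^3$, with coordinates $h=(h_0,h_1,h_2)$;
- a fiber $\{\pm1\}^2$ of *layer* $j\in\{1,\dots,L\}$, with coordinates $(x,y)$;
- a singleton.

There may be many fibers of each type. For $j\ge3$, put $h_j=h_1$ if $j$ is odd and $h_j=h_2$ if $j$ is even. Let
$$p_j=h_0h_1\cdots h_j\qquad(0\le j\le L).$$
These are characters of $\{\pm1\}^3$. Each contains $h_0$, so it differs from $1,h_1,h_2$. Also $p_{j-1}p_j=h_j$.

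The characters of all fibers, extended by zero, form an orthogonal basis of the space of vectors. For each *level* $\ell\ge0$ we label them as follows. Trivial characters have label $1$, and a hub character is its own label. In layer $j$, the labels are
$$xy\mapsto h_j,\qquad x\mapsto\lambda_{j-1},\qquad y\mapsto\lambda_j,\qquad\text{where }\ \lambda_i=\begin{cases}p_i,&i\le\ell,\\ *_i,&i>\ell,\end{cases}$$
and the $*_i$ are distinct new symbols. Within one fiber all labels are different. Define
$$\mathcal B_\ell=\operatorname{span}\{\chi\psi^T:\ \chi,\psi\text{ have the same label at level }\ell\}.$$
By orthogonality, $\mathcal B_\ell$ is a matrix algebra. It contains $J$ and every diagonal matrix that is constant on each fiber. Raising the level only merges labels, so $\mathcal B_\ell\subset\mathcal B_{\ell+1}$. We use the same notation for every index set with such a partition.

**Lemma 3** *We have $\operatorname{had}\mathcal B_\ell\subset\mathcal B_{\ell+1}$. Consequently, $G\in\mathcal B_0$ implies $\mathcal V_k(G)\subset\mathcal B_k$ for all $k$.*

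Proof. Fix two fibers. Let $\mathcal R_\ell$ be the set of pairs $(\chi,\psi)$ of their respective characters that have equal labels at level $\ell$. Different pairs of fibers occupy disjoint blocks, and within a block
$$(\chi\psi^T)\circ(\chi'\psi'^T)=(\chi\chi')(\psi\psi')^T.$$
So it suffices to show that the group generated by $\mathcal R_\ell$ is contained in $\mathcal R_{\ell+1}$.

Suppose first that neither fiber lies in a layer $j\ge\ell+2$. On both fibers, the labelling at level $\ell+1$ is a homomorphism into the character group of $\{\pm1\}^3$. Hence $\mathcal R_{\ell+1}$ is a group, and it contains $\mathcal R_\ell$.

Suppose next that one fiber lies in a layer $j\ge\ell+2$. Its labels at level $\ell$ are $1,h_j,*_{j-1},*_j$. If the other fiber is also in layer $j$, then $\mathcal R_\ell$ is the diagonal subgroup. If it is in layer $j\pm1$, it carries exactly one of $*_{j-1},*_j$, and it does not carry $h_j$, because $h_{j\pm1}\ne h_j$ and no $p_i$ equals $h_j$. Any other fiber carries neither $*_{j-1}$ nor $*_j$.

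In the last two cases, $\mathcal R_\ell$ consists of the identity and at most one further element, which has order two. So $\mathcal R_\ell$ is already a group. The final assertion follows by induction on $k$. □

### 4.3 A Small Model

Let $\Omega$ consist of one hub fiber and one fiber of each layer. We denote the points of layer $j$ by $(j,x,y)$ and its coordinate characters by $x_j,y_j\in\mathbb R^\Omega$. Set $x_{L+1}=0$.

For a hub point $h$ and a point $(j,x,y)$, write $\xi=p_{j-1}(h)x$ and $\zeta=p_j(h)y$. Call the two points *compatible* if $\xi=\zeta$, or equivalently $xy=h_j$. Define vectors $f_h,g_h\in\mathbb R^\Omega$, vanishing on the hub, by
$$f_h(j,x,y)=1+\tfrac12(\xi-\zeta),\qquad g_h(j,x,y)=L(1+\xi\zeta)+(L-j+\tfrac12)(\xi+\zeta).$$
Put $w_h=f_h+g_h$ and $\alpha=(12L^{3/2})^{1/2}$, and let $e_h$ be the unit vector at $h$. Set
$$Y_0=\sum_h(e_hf_h^T+f_he_h^T),\qquad Z_0=\sum_h\Big(\alpha e_h+\frac{w_h}\alpha\Big)\Big(\alpha e_h+\frac{w_h}\alpha\Big)^T,\qquad N_0=Z_0-Y_0 .$$
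Let $E_0$ be the symmetric matrix with entry $0$ at incompatible hub–layer pairs and entry $1$ everywhere else. Let $P_0$ be the orthogonal projector onto $\{y_j-x_{j+1}:1\le j\le L\}^\perp$.

**Lemma 4** *The following statements hold.*

*(i). $Z_0=P_0Z_0P_0\succeq0$.*

*(ii). $P_0$, $E_0$, $P_0Y_0P_0$ and $E_0\circ Y_0$ belong to $\mathcal B_0$.*

*(iii). $N_0=E_0\circ N_0\ge0$, and its diagonal is constant on each fiber. Its hub–hub, hub–layer and layer–layer entries are at most $12L^{3/2}$, $12L$ and $12L^{1/2}$, respectively.*

*(iv). $\|Y_0\|^2=96L$, and $\operatorname{dist}(Y_0,\mathcal B_k)^2\ge16(L-k)$ for $0\le k\le L$.*

Proof. (i). On layer $j$,
$$w_h=1+L+Lh_jxy+(L-j+1)p_{j-1}x+(L-j)p_jy .$$
For $j<L$, the coefficients of $y_j$ and $x_{j+1}$ both equal $(L-j)p_j$. The coefficient of $y_L$ is zero. Hence $P_0w_h=w_h$, and clearly $P_0e_h=e_h$.

(ii). The vectors $y_j-x_{j+1}$ are mutually orthogonal, and each involves only the label $\lambda_j$. Thus $P_0\in\mathcal B_0$.

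The hub–layer blocks of $E_0$ are $(1+h_jxy)/2$, and its other blocks are constant. Since $f_h=1$ at compatible points, $E_0\circ Y_0$ consists of the hub–layer blocks of $E_0$ and their transposes. Both matrices therefore lie in $\mathcal B_0$.

Finally, if $u$ is the indicator vector of the union of the layers, then
$$f_h=u+\tfrac12h_0x_1-\tfrac12\sum_{j=1}^Lp_j(h)(y_j-x_{j+1}). \tag{5}$$
Hence $P_0f_h=u+\frac12h_0x_1$. The character $x_1$ has label $p_0=h_0$ at level $0$, so $P_0Y_0P_0\in\mathcal B_0$.

(iii). At incompatible points $g_h=0$ and $f_h\in\{0,2\}$. At compatible points $f_h=1$ and $g_h=2L\pm(2L-2j+1)\in[1,4L-1]$. Thus $0\le w_h\le4L$.

The hub–hub block of $N_0$ is $\alpha^2I$, and its hub–layer rows are the $g_h$. The remaining block is $\alpha^{-2}\sum_hw_hw_h^T$, with entries between $0$ and $128L^2/\alpha^2\le12L^{1/2}$. For fixed $(j,x,y)$, the pair $(\xi,\zeta)$ takes each of its four values twice as $h$ varies. Hence $\sum_hw_h(j,x,y)^2$ depends only on $j$.

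(iv). On each layer, $f_h$ takes the values $1,1,2,0$. So $\|Y_0\|^2=2\cdot8\cdot6L$. By (5), the character expansion of $Y_0$ contains the terms $-\frac12(p_jy_j^T+y_jp_j^T)$, each of squared norm $16$. Those with $j>k$ are orthogonal to $\mathcal B_k$. □

### 4.4 Reversing the Signs

We have obtained $Y_0=Z_0-N_0$ with $N_0\ge0$, whereas (4) requires a plus sign. We correct this by a lifting that preserves matrix products but makes nonnegative matrices almost nonpositive. It uses quadratic phases, as in the mutually unbiased bases of [16]. The sign comes from an elliptic quadric, as in the affine polar graphs [17].

**Lemma 5** *Let $q$ be an odd prime and $D=q^3-q^2$. There are matrices $O_a\in\mathbb R^{q^3\times D}$, $a\in\mathbb F_q$, such that $O_a^TO_a=I$ and $O_a^T\mathbf 1=0$, and every entry of $O_aO_{a'}^T$ is at most $q^{-2}$ when $a\ne a'$.*

Proof. Fix a nonsquare $\kappa\in\mathbb F_q$. For $u,v\in\mathbb F_q^2$, put $\nu(u,v)=u_1v_1-\kappa u_2v_2$ and $\nu(u)=\nu(u,u)$. Let $\mathrm e(t)=\exp(2\pi it/q)$. As the norm form of $\mathbb F_{q^2}$, the form $\nu$ vanishes only at $0$ and takes each nonzero value $q+1$ times. Hence
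$$\sum_v\mathrm e(c\,\nu(v))=-q\qquad(c\ne0). \tag{6}$$
Index rows by $(b,u)\in\mathbb F_q\times\mathbb F_q^2$ and columns by $(\beta,v)\in(\mathbb F_q\setminus\{0\})\times\mathbb F_q^2$. Define
$$\widetilde O_a\big((b,u),(\beta,v)\big)=q^{-3/2}\,\mathrm e\big(\beta b+2\nu(u,v)+a\,\nu(v)/\beta\big).$$
Up to phases, the columns are distinct normalized nontrivial characters. They are therefore orthonormal and orthogonal to $\mathbf 1$.

Let $t=a-a'\ne0$, and consider two row indices whose difference is $(b,u)$. Completing the square and using (6), the corresponding entry of $\widetilde O_a\widetilde O_{a'}^*$ is
$$q^{-3}\sum_{\beta\ne0}\mathrm e(\beta b)\sum_v\mathrm e\Big(2\nu(u,v)+\frac t\beta\nu(v)\Big)=-q^{-2}\sum_{\beta\ne0}\mathrm e\Big(\beta\Big(b-\frac{\nu(u)}t\Big)\Big).$$
This equals $q^{-2}$ or $q^{-2}-q^{-1}$.

The columns $(\beta,v)$ and $(-\beta,-v)$ are complex conjugates. Replace each such pair by $\sqrt2$ times the real and imaginary parts of one of its members. This is right multiplication by a unitary matrix independent of $a$, and it gives the required real matrices. □

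Put $m=\lceil q/L\rceil$ and $T=Lm$, so that $q\le T\le q+L$. For $\tau\in\{1,\dots,T\}$, write $O_\tau=O_{\tau\bmod q}$. For $v\in\Omega$, set
$$\mathcal T_v=\begin{cases}\{1,\dots,T\},&v\text{ in the hub},\\ \{(j-1)m+1,\dots,jm\},&v\text{ in layer }j.\end{cases}$$
The lifted index set consists of the triples $(v,\tau,i)$ with $\tau\in\mathcal T_v$ and $1\le i\le q^3$. Each $\tau$ occurs with twelve points $v$, so this set has size $r=12Tq^3$. Fixing $(\tau,i)$ gives one hub fiber and one layer fiber.

For $Y\in\mathbb R^{\Omega\times\Omega}$, define $\Lambda(Y)\in\mathbb R^{r\times r}$ by its $q^3\times q^3$ blocks
$$\Lambda(Y)_{(v,\tau),(v',\tau')}=\frac{Y_{vv'}}{\sqrt{|\mathcal T_v||\mathcal T_{v'}|}}\,O_\tau O_{\tau'}^T . \tag{7}$$
Equivalently, $\Lambda(Y)=W(Y\otimes I_D)W^T$, where $W$ is block diagonal and its $v$-th block stacks the matrices $|\mathcal T_v|^{-1/2}O_\tau$, $\tau\in\mathcal T_v$. Since $W^TW=I$, the map $\Lambda$ preserves products, transposes and positive semidefiniteness. Moreover,
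$$\|\Lambda(Y)\|^2=D\|Y\|^2,\qquad\Lambda(Y)\mathbf 1=0.$$
The block of $\Lambda(Y)$ between any two fibers is a scalar multiple of the corresponding block of $Y$. Hence $\Lambda$ maps $\mathcal B_\ell$ into $\mathcal B_\ell$ and $\mathcal B_\ell^\perp$ into $\mathcal B_\ell^\perp$.

**Lemma 6** *There are $P,E,H,Z,S\in\mathcal S^r$ satisfying the hypotheses of Lemma 2 with $\mathcal B=\mathcal B_0$, such that, for $0\le k\le L$,*
$$\operatorname{dist}(H,\mathcal B_k)^2\ge16(L-k)D,\qquad\|H\|\le\sqrt{96LD}+250L^{3/2}q .$$

Proof. Take $P=\Lambda(P_0)$ and $Z=\Lambda(Z_0)$. By Lemma 4(i) and (ii), $P\in\mathcal B_0$ is an orthogonal projector with $P\mathbf 1=0$, and $Z=PZP\succeq0$. Let $E$ have zero diagonal and entry $(E_0)_{vv'}$ at any two distinct indices $(v,\tau,i)$ and $(v',\tau',i')$. Then $E\in\mathcal B_0$.

Put $\gamma=12\sqrt L/m$, and define $M\in\mathcal S^r$ by
$$M_{(v,\tau),(v',\tau')}=\gamma\,(E_0)_{vv'}\,(O_\tau O_{\tau'}^T)_+ .$$
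Its blocks between fibers are multiples of those of $E_0$, so $M\in\mathcal B_0$. By Lemma 4(iii), the scalar coefficient in (7) for $Y=N_0$ lies in $[0,\gamma(E_0)_{vv'}]$. Therefore $\Lambda(N_0)\le M$, and both matrices vanish wherever $(E_0)_{vv'}=0$.

Let $M'$ agree with $M$ off the diagonal and with $\Lambda(N_0)$ on the diagonal. Then $0\le M'\le M$. Both diagonals are constant on each fiber, so $M'\in\mathcal B_0$. Now set
$$S=M'-\Lambda(N_0),\qquad H=Z+S=\Lambda(Y_0)+M'.$$
Then $S=E\circ S\ge0$, which completes (4). Since $\Lambda(Y_0)$ has zero diagonal,
$$PHP=\Lambda(P_0Y_0P_0)+PM'P,\qquad E\circ H=\Lambda(E_0\circ Y_0)+M-I\circ M .$$
Both matrices lie in $\mathcal B_0$ by Lemma 4(ii).

As $M'\in\mathcal B_k$, we have $\operatorname{dist}(H,\mathcal B_k)^2=D\operatorname{dist}(Y_0,\mathcal B_k)^2$. The first estimate follows from Lemma 4(iv).

For the second, Lemma 5 gives $\|(O_\tau O_{\tau'}^T)_+\|^2\le q^6q^{-4}=q^2$ if $\tau\not\equiv\tau'\pmod q$. There are at most $T\lceil T/q\rceil\le2T^2/q$ other pairs, and each contributes at most $D\le q^3$. Thus
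$$\|M'\|^2\le\|M\|^2\le12^2\gamma^2\cdot3T^2q^2=3\cdot12^4L^3q^2\le250^2L^3q^2 .$$
Together with $\|\Lambda(Y_0)\|^2=96LD$, this proves the lemma. □

## 5 Complexity Analysis

We now assemble the instance and choose its parameters.

**Theorem 2** *Let $n\ge12^4$ and $1\le k\le n/1728$, and put $Q=\min\{n^{1/4},(n/k)^{1/3}\}$. There is $G\in\mathcal S^n\setminus\mathcal D^n$ such that*
$$\|X-X^*\|\ \ge\ \frac{\|G-X^*\|}{4+630\,k/\sqrt Q}\qquad\text{for every }X\in\mathcal V_k(G).$$

Proof. The assumptions give $Q\ge12$. Let $q$ be the largest prime not exceeding $Q/4$. It is odd, and $q>Q/8$ by Bertrand's postulate. Take $L=2k$ in Section 4. Then
$$2r\le24(q+2k)q^3\le24\Big(\frac n{256}+\frac{2n}{64}\Big)<n .$$
Put $\Delta=\sqrt{8LD}$. Since $D\ge\frac23q^3$, Lemma 6 gives
$$\operatorname{dist}(H,\mathcal B_k)\ge\Delta,\qquad\|H\|\le\big(\sqrt{12}+217k/\sqrt q\big)\Delta .$$

Apply Lemma 2, and pad the resulting matrix with zeros to obtain $G\in\mathcal S^n$. Its projection is padded in the same way, because principal submatrices of doubly nonnegative matrices are doubly nonnegative. Partition the $n$ indices into two copies of the lifted fibers and $n-2r$ singletons. Then $G\in\mathcal B_0$, so $\mathcal V_k(G)\subset\mathcal B_k$ by Lemma 3. Consequently,
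$$\operatorname{dist}(X^*,\mathcal V_k(G))\ge\Delta-\eta,\qquad\|G-X^*\|\le\|H\|+\eta .$$
For small $\eta$ the first quantity is positive, so $G\ne X^*$. The ratio of the two quantities is then at least $(4+220k/\sqrt q)^{-1}$. Finally, $220\sqrt8<630$. □

**Theorem 3** *Let $n\ge12^4$. Then the following results hold.*

*(i). For $1\le k\le n^{1/4}$,*
$$\frac1{4+630\,k\,n^{-1/8}}\ \le\ \mathcal E(n,k)\ \le\ \min\Big\{1,\frac{9n^{1/8}}{k+2}\Big\}.$$

*(ii). For $10^{-3}n^{-1/8}\le\varepsilon\le1/5$, every $k\ge1$ with $\mathcal E(n,k)\le\varepsilon$ satisfies $k\ge n^{1/8}/(3150\,\varepsilon)$. Algorithm 1 reaches relative error $\varepsilon$ within $9n^{1/8}/\varepsilon$ iterations.*

*(iii). We have $\mathcal E(n,k)\ge1/(4+182k)$ for $1\le k\le n/1728$, and $\mathcal E(n,k)=0$ for $k\ge2n$.*

Proof. (i). In this range $k\le n/1728$ and $Q=n^{1/4}$, so Theorem 2 gives the lower bound. The upper bound follows from $G\in\mathcal V_k(G)$ and Theorem 1.

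(ii). If $k\le n^{1/4}$, then (i) gives $630kn^{-1/8}\ge1/\varepsilon-4\ge1/(5\varepsilon)$. If $k>n^{1/4}$, the claim follows from the lower limit on $\varepsilon$. The statement about Algorithm 1 follows from Theorem 1.

(iii). The first claim is Theorem 2 with $Q\ge12$. For the second, we use the theorem of [13] that a strictly increasing chain of semisimple subalgebras of $\mathbb C^{n\times n}$ has at most $2n$ members.

The algebras $\operatorname{alg}\mathcal V_j$ are closed under transposition, so their complexifications are semisimple. Hence $\operatorname{alg}\mathcal V_j=\operatorname{alg}\mathcal V_{j+1}$ for some $j\le2n-1$, and the spaces $\mathcal V_i$ are constant for $i\ge j+1$. All iterates of Algorithm 1 therefore lie in $\mathcal V_{2n}$, and so does their limit $X^*$. □

**Remark 3** The lower bound transfers to objective values. Let $X$ be feasible for (1), or let $X=G+Z+S$ with $(Z,S)$ feasible for (2). In either case the corresponding objective gap is at least $\frac12\|X-X^*\|^2$. Thus, for $n\ge12^4$ and $n^{1/8}\le k\le n^{1/4}$, every such $X\in\mathcal V_k(G)$ has gap $\Omega(n^{1/4}k^{-2})\|G-X^*\|^2$ on the instance of Theorem 2. In this range, the $1/k^2$ rate of accelerated dual methods cannot be improved within the model.

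**Remark 4** The finite termination in Theorem 3(iii) asserts only that suitable coefficients exist. It gives no way to compute them. That solutions lie in subspaces closed under suitable products is the principle behind the symmetry reduction of Permenter and Parrilo [18]. Theorem 2 measures what can be lost when the closure under matrix and entrywise products is stopped early.

## 6 Conclusion

For $n\ge12^4$ and $k\le n^{1/4}$, we determined up to absolute constants the best accuracy that $k$ rounds of spectral and entrywise operations can guarantee for the nearest doubly nonnegative matrix problem. In this range, unlimited matrix products and arbitrary spectral and entrywise functions gain only a constant factor over the two projections of [1], used with a decreasing penalty. We made no attempt to optimize the constants.

Two questions remain. For $k$ between $n^{1/4}$ and $n/1728$, there is a gap between our lower bound of order $n^{1/6}k^{-7/6}$ and the upper bound of order $n^{1/8}/k$. Also, we measure errors relative to $\|G-X^*\|$, and Lemma 2 produces data of large norm. Our lower bound therefore does not settle the complexity when the error is measured relative to $\|G\|$.
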